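# A Short Analysis of Compression Using Mis-aligned Side-information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the algorithm of Ma, Ramchandran and Tse for compressing a binary source when the encoder and decoder share side-information that differs from it by random insertions, deletions and substitutions. The bits are iid Bernoulli($p$), with $p\in(0,1)$ fixed, and the edit probabilities are at most $d$. We give a short proof that the rate exceeds the optimum by $O(d^2\log(1/d))$ as $d\to0$, provided that $p=1/2$ or that only deletions occur. The original general theorem was stated for every $p$, and we show that it is false for each $p\ne1/2$. If the encoder also sorts the edits by bit value, the same short proof gives the bound for every $p$ and all three kinds of edits.

## I. Introduction

In [1], Ma, Ramchandran and Tse proposed a way to compress a source $\mathbf X$ given an edited version $\mathbf Y$. The encoder aligns the two sequences, reports insertions and deletions only up to the runs that contain them, and keeps a separate stream for each run extent. For example, with

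$$\mathbf X=(1,1,0),\qquad \mathbf Y=(1,1,1,0),$$

three alignments use a single deletion, and all three produce the same message. The uncertainty about which one occurred is called "nature's secret" in [2].

The main theorem of [1] states that the rate is within $O(d^{2-\epsilon})$ of the optimum, where $d$ is the largest edit probability. Its proof compares the message with the one that the true edits would produce. This takes three estimates, each made once for pure deletion and again in general. They use extended runs, neighborhoods of edits, and a Markov chain for the drift of the greedy alignment.

Related entropies were estimated by Kanoria and Montanari [3] for the deletion channel. Wang et al. [4] extended their method, through a case analysis, to insertions and deletions in a uniform source. From [2]–[4] we take the decomposition of the optimal rate into the entropy of the edits minus nature's secret. From [3] we also take the device of changing the edits on a sparse set and paying for the entropy of the change.

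Optimal and true alignments of uniform random strings were compared by Ganesh and Sy [5] and by Chakraborty, Das and Krauthgamer [6]. Our union bound is a Peierls-type argument, closest to that of [5]. That paper also exchanges the stretches on which two alignments disagree and exposes the bits from left to right, in order to exclude long disagreements.

In this paper we give one proof for pure deletion and for general edits, with the sharper error term $O(d^2\log(1/d))$. It rests on two ideas.

1. Cut the true and the computed alignments at their common matches. A piece with at most one true edit gives the same message in both. One union bound shows that the other pieces have density $O(d^2)$.
2. Let $M$ be the number of ways to place the reported edits within their runs. The term $\mathbb E\log M$ appears both in the length of the message and in the lower bound on $H(\mathbf X|\mathbf Y)$, so it cancels.

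No run-length statistics, neighborhoods or drift analysis are needed. The proof also shows where the general theorem of [1] needs correction. For a biased source, the chance of an edit depends on the value of the bit involved, which the algorithm ignores. We prove that this can cost a term linear in $d$, and that splitting each stream in two removes the loss.

Section II gives the model. Sections III and IV state the results for pure deletion and for general edits. The proofs are in the appendices.

*Notation:* Sequences are in boldface. Logarithms are natural, $h$ is the binary entropy function, and $\bar b=1-b$. A *run* is a maximal block of equal bits, and its *extent* is its length. Constants in $O(\cdot)$ depend only on $p$.

## II. Problem Setup

Let $\mathbf Z_X$ consist of $n\ge2$ iid Bernoulli($p$) bits, with $p\in(0,1)$. Flip each bit with probability $q$ to obtain $\mathbf Z_Y$. Delete each bit of $\mathbf Z_X$ with probability $d_X$ to obtain $\mathbf X$, and each bit of $\mathbf Z_Y$ with probability $d_Y$ to obtain $\mathbf Y$. All these choices are independent. Put $d=\max\{d_X,d_Y,q\}$.

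The encoder sees $(\mathbf X,\mathbf Y)$ and forms a description $\widehat{\mathbf V}$, which is entropy coded. The decoder must recover $\mathbf X$ from $(\widehat{\mathbf V},\mathbf Y)$ without error. As in [1], we compare the rate $H(\widehat{\mathbf V})/n$ with the optimum $H(\mathbf X|\mathbf Y)/n$.

An *alignment* is a sequence of columns $(x,y)\in\{0,1,-\}^2\setminus\{(-,-)\}$ whose first entries spell $\mathbf X$ and whose second entries spell $\mathbf Y$, once the gaps "$-$" are removed. It has at most $2n$ columns. A column $(b,b)$ is a *match*. The other columns are *edits*: insertions $(b,-)$, substitutions $(\bar b,b)$ and deletions $(-,b)$. An alignment is *minimal* if it has the fewest possible edits.

The *true alignment* $\mathbf A$ pairs $Z_{X,i}$ with $Z_{Y,i}$, replaces deleted bits by gaps, and discards the columns $(-,-)$. Given its length, its columns are iid with a law that we call $\pi$. Under $\pi$, a column is an edit with probability at most $3d$, and the bit in a match is Bernoulli($p$).

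## III. The Pure Deletion Case

In this section $q=d_Y=0$, so $\mathbf X$ is a subsequence of $\mathbf Y$.

### A. Algorithm for pure deletion

The encoder of [1] aligns greedily: each bit of $\mathbf X$ is matched to the first equal bit of $\mathbf Y$ after the previous match. It then counts the deletions in each run of $\mathbf Y$. For each $l$, the counts of the runs of extent $l$ are listed from left to right in one *stream*. These streams form $\widehat{\mathbf V}$. The decoder shortens each run by its count.

### B. Example

The table shows three alignments of $\mathbf X=(0,1,0,0,1)$ with the same $\mathbf Y$.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\mathbf Y$ | 0 | 0 | 1 | 0 | 1 | 0 | 0 | 1 |
| True | – | 0 | **1** | – | – | 0 | 0 | **1** |
| Greedy | 0 | – | **1** | 0 | – | 0 | – | **1** |
| Hybrid | – | 0 | **1** | 0 | – | 0 | – | **1** |

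The greedy streams are $(0,0,1,0)$ for extent 1 and $(1,1)$ for extent 2. The true and greedy alignments match the same pair of bits only at positions 3 and 8. Cutting there leaves one piece with one deletion and one piece with two. The hybrid follows the truth on the first piece and the greedy alignment on the second. It still produces the greedy streams.

### C. Performance of the algorithm

**Theorem 1.** *For each $p\in(0,1)$ there are $C,d_0>0$ such that, if $q=d_Y=0$ and $0<d\le d_0$, then*

$$0\le \frac{H(\widehat{\mathbf V})-H(\mathbf X|\mathbf Y)}{n}\le C\left(d^2\log\frac1d+\frac{\log n}{\sqrt n}\right).\tag{3.1}$$

Appendix A obtains this as a special case of Theorem 2.

*Remark 1:* By (3.1), every limit point of the gap as $n\to\infty$ is $O(d^2\log(1/d))$. This implies the $O(d^{2-\epsilon})$ bound of [1, Theorem 1] for every $\epsilon>0$.

## IV. The General Case

### A. Algorithm for insertions, deletions and substitutions

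The encoder selects a minimal alignment $\widehat{\mathbf A}$ as an arbitrary function of $(\mathbf X,\mathbf Y)$. Filling each gap with the other bit of its column turns the two rows into sequences $\widehat{\mathbf Z}_X$ and $\widehat{\mathbf Z}_Y$. An insertion is *isolated* if no adjacent column is an insertion, and otherwise belongs to a *burst*. A *slot* of a sequence is a place before, between or after its bits.

We write the five steps of [1] in a common form. Each step has a list of *sites*. A site $s$ has a bit $b$, a size $\ell_s$, and a count $v_s$ of edits.

1. *Extensions.* Each run of $l$ copies of $b$ in $\mathbf Y$ is a site of size $l+1$. It counts the isolated insertions of $b$ into the $l+1$ slots inside the run or at its ends. Making these insertions gives $\mathbf Y'$.
2. *Breaks.* Each pair of a bit $b$ and a slot of $\mathbf Y'$ with no adjacent $b$ is a site of size 1. It records whether an isolated insertion puts $b$ there.
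3. *Bursts.* Each pair of a bit $b$ and a column is a site of size 1. It records whether that column inserts $b$ as part of a burst. Steps 2 and 3 turn $\mathbf Y'$ into $\widehat{\mathbf Z}_Y$.
4. *Substitutions.* Each position of $\widehat{\mathbf Z}_Y$, holding a bit $b$, is a site of size 1. It records whether the bit is flipped. This gives $\widehat{\mathbf Z}_X$.
5. *Deletions.* Each run of $l$ copies of $b$ in $\widehat{\mathbf Z}_X$ is a site of size $l$. It counts the deletions in the run. This gives $\mathbf X$.

Every edit is counted at exactly one site. The counts are listed from left to right in streams, in one of two ways.

- The *original description* has one stream for each step and size. This is the description of [1].
- The *refined description* has one stream for each step, size and bit.

With either one, the decoder recovers $\mathbf X$ by performing the steps in order.

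*Remark 2:* In step 1, [1] stores a 0/1 flag. A minimal alignment can extend one run twice, so the decoder needs the count. The flags are functions of the counts, so our upper bounds hold for them too. The stream of step 3 is a relabeling of the ternary burst sequence of [1].

### B. Performance analysis

**Theorem 2.** *For each $p\in(0,1)$ there are $C,d_0>0$ such that (3.1) holds for $0<d\le d_0$, for every rule selecting a minimal alignment, in each of these cases:*

- *(a) $\widehat{\mathbf V}$ is the original description and $p=1/2$;*
- *(b) $\widehat{\mathbf V}$ is the original description and $q=d_Y=0$;*
- *(c) $\widehat{\mathbf V}$ is the refined description.*

The proof is in Appendix A. The three cases enter at only one point: in each, the weight that the model gives to an edit is constant along every stream.

Theorem 2 of [1] asserts an $O(d^{2-\epsilon})$ gap for the original description with no restriction on $p$. The next result, proved in Appendix B, shows that this assertion is false.

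**Theorem 3.** *Let $p\in(0,1)$ with $p\ne1/2$, let $d_X=d_Y=0$, and let $q>0$ be small enough in terms of $p$. For every $n$ and every rule selecting a minimal alignment, the original description satisfies*

$$\frac{H(\widehat{\mathbf V})-H(\mathbf X|\mathbf Y)}{n}\ge q(1-2p)\log\frac{1-p}{p}-O\!\left(q^2\log\frac1q\right).$$

The coefficient of $q$ is positive. The proof in [1, Appendix B] treats the substitutions as independent of $\mathbf Y$. They are independent of $\mathbf Z_X$, but for $p\neq1/2$ they are not independent of $\mathbf Z_Y$.

## V. Concluding Remarks

For small edit probabilities, one union bound and one cancellation show that the algorithm of [1] is optimal up to $O(d^2\log(1/d))$ for unbiased sources and for pure deletion. For biased sources with general edits the original claim fails, and it is restored by sorting the streams by bit value. We have not determined whether the factor $\log(1/d)$ is necessary.

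## Appendix A: Proof of Theorems 1 and 2

For pure deletion, the greedy alignment has $|\mathbf Y|-|\mathbf X|$ edits, so it is minimal. Its streams are those of step 5. The upper bound in Theorem 1 therefore follows from Theorem 2(b). In both theorems the lower bound holds because $(\widehat{\mathbf V},\mathbf Y)$ determines $\mathbf X$. It remains to prove the upper bound in Theorem 2.

Call $(i,j)$ an *anchor* if $X_i$ and $Y_j$ form a match in both $\mathbf A$ and $\widehat{\mathbf A}$. Removing the anchors cuts the two alignments into corresponding, possibly empty, *pieces*. Corresponding pieces align the same two strings and share no match. A piece of $\widehat{\mathbf A}$ has no more edits than its partner, since otherwise an exchange would improve $\widehat{\mathbf A}$.

Call a piece of $\mathbf A$ and its partner *bad* if the former has at least two edits. Let $W$ be the number of columns in the bad pieces of $\mathbf A$. Their partners have at most $2W$ columns. The *hybrid* $\mathbf A'$ follows $\widehat{\mathbf A}$ on the bad pieces and $\mathbf A$ elsewhere.

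Put $r(b)=\mathbb P(Z_{Y,1}=b)$ and $r(-)=1$, and give each column the weight

$$\theta(x,y)=\pi(x,y)/r(y).$$

Since $r(b)\ge\min\{p,1-p\}$, every edit has weight $O(d)$. Also $\sum_x\theta(x,b)=\pi(y\ne-)$ for each bit $b$, so

$$\theta(0,-)+\theta(1,-)+\theta(\bar b,b)+\theta(-,b)=1-\theta(b,b).\tag{A.1}$$

In particular $\theta\le1$. Define

$$K=\sum_{c\text{ a column of }\mathbf A}\log\frac1{\theta(c)},\qquad M=\prod_s\binom{\ell_s}{v_s},\qquad \eta=nd^2\log\frac1d+\sqrt n\log n.$$

We prove four arguments. The theorem follows by subtracting (iii) from (iv).

- (i) $\mathbf A'$ has the same sites and counts as $\widehat{\mathbf A}$.
- (ii) $\mathbb EW=O(nd^2)$.
- (iii) $H(\mathbf X|\mathbf Y)\ge\mathbb EK-\mathbb E\log M-O(\eta)$.
- (iv) $H(\widehat{\mathbf V})\le\mathbb EK-\mathbb E\log M+O(\eta)$.

*Proof of argument (i):* Pass from $\widehat{\mathbf A}$ to $\mathbf A'$ one piece at a time. If the true piece has no edit, its partner is identical. If it has one edit, the two strings differ, so the partner also has exactly one. The lengths of the strings force the two edits to be of the same kind. For a substitution, the pieces are again identical.

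Otherwise each piece puts a gap against one bit of the longer string $\mathbf w$. If the pieces differ, these bits are at positions $i<j$. Removing either bit gives the same string, so $w_i=\dots=w_j$. In both pieces the filled rows equal $\mathbf w$, so $\widehat{\mathbf Z}_X$ and $\widehat{\mathbf Z}_Y$ do not change.

A deletion therefore stays in the same run of $\widehat{\mathbf Z}_X$. An insertion is isolated in both positions, because a piece is bordered by anchors or by the ends of the alignment. In both it extends the run of $\mathbf Y$ that contains the other $j-i$ equal bits. Hence $\mathbf Y'$ is unchanged, and every edit is counted at the same site as before.

*Proof of argument (ii):* Condition on the length of $\mathbf A$, and fix an interval of $L$ columns. Let $E_k$ be the event that the interval has exactly $k$ edits and that its two strings have a *rival*: an alignment with at most $k$ edits that shares no match with the true one. Every bad piece is an interval on which $E_k$ occurs for some $k\ge2$.

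The probability of exactly $k$ edits is at most $\binom Lk(3d)^k$. Condition on their positions and contents. The other $L-k$ columns then carry iid Bernoulli($p$) bits.

A rival is determined by its *pattern*, which says whether each column is a match, an insertion, a substitution or a deletion. It has at most $L+k\le2L$ columns. Padding with matches to length $2L$ shows that at most $\binom{2L}k4^k$ patterns are possible.

Fix a pattern. Each of its matches joins a bit of $\mathbf X$ in some true column $i$ to a bit of $\mathbf Y$ in some true column $j$. A rival must have $i\ne j$, since equal bits in one true column would be a shared match. Both $i$ and $j$ increase strictly along the pattern, so the values $\max\{i,j\}$ are distinct.

Each string has at least $L-k$ bits, so the pattern has at least $L-2k$ matches. For at least $L-3k$ of them, column $\max\{i,j\}$ is a true match. Expose the true columns from left to right. Each of these matches requires a fresh bit to equal a bit already exposed. This has conditional probability at most $\rho=\max\{p,1-p\}<1$. Therefore

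$$\mathbb P(E_k)\le\binom Lk\binom{2L}k(12d)^k\rho^{L-3k}.$$

Fix $u>0$ with $\gamma=(1+u)^3\rho<1$. We have

$$\binom Lk\binom{2L}k\le\binom{3L}{2k}\le u^{-2k}(1+u)^{3L}.$$

There are at most $n$ intervals of each length, so for small $d$,

$$\mathbb EW\le n\sum_{L\ge1}L\gamma^L\sum_{k\ge2}\left(\frac{12d}{u^2\rho^3}\right)^k=O(nd^2).$$

*Proof of argument (iii):* Given their respective lengths, $\mathbf A$ is iid with law $\pi$ and $\mathbf Y$ is iid with law $r$. Thus

$$H(\mathbf A)\ge\mathbb E\sum_{c\text{ in }\mathbf A}\log\frac1{\pi(c)},\qquad H(\mathbf Y)\le\log(n+1)+\mathbb E\sum_j\log\frac1{r(Y_j)}.$$

Since $\mathbf A$ determines $\mathbf X$ and $\mathbf Y$,

$$\begin{aligned}H(\mathbf X|\mathbf Y)&=H(\mathbf A)-H(\mathbf Y)-H(\mathbf A|\mathbf X,\mathbf Y)\\&\ge\mathbb EK-\log(n+1)-H(\mathbf A'|\mathbf X,\mathbf Y)-H(\mathbf A|\mathbf A').\end{aligned}\tag{A.2}$$

By (i), the pair $(\mathbf X,\mathbf Y)$ determines the sites and counts of $\mathbf A'$. To specify $\mathbf A'$, it remains to say which slots receive the insertions of step 1 and which bits are deleted in step 5. Isolated insertions occupy distinct slots, so there are at most $M$ choices. Hence $H(\mathbf A'|\mathbf X,\mathbf Y)\le\mathbb E\log M$.

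For the last term, replace every column outside the bad pieces by "$*$" in both $\mathbf A$ and $\mathbf A'$. Pad both words with stars to length $2n$, and call the resulting pair the *patch* $\mathbf P$. We can recover $\mathbf A$ from $(\mathbf A',\mathbf P)$: remove the columns of $\mathbf A'$ marked in the second word, write the others in order over the stars of the first word, and drop the unused stars.

At most $3W$ of the $4n$ letters of $\mathbf P$ are not stars. By (ii), their expected fraction $\delta$ is $O(d^2)$. There are eight possible columns, so subadditivity and concavity of entropy give

$$H(\mathbf A|\mathbf A')\le H(\mathbf P)\le4n\,[h(\delta)+\delta\log8]=O\!\left(nd^2\log\frac1d\right).\tag{A.3}$$

Substituting both bounds in (A.2) proves (iii).

*Proof of argument (iv):* Give each site of step 3 the weight $\lambda_s=d^2$. Give every other site the weight $\lambda_s=\theta(c)+d^2$, where $c$ is the column that it counts: $(b,-)$ in steps 1 and 2, $(\bar b,b)$ in step 4, and $(-,b)$ in step 5.

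The weight $\theta(-,b)$ never depends on $b$. The weights $\theta(b,-)$ and $\theta(\bar b,b)$ do not depend on $b$ in case (a), by symmetry, and they vanish in case (b). In case (c), the stream specifies $b$. So in all three cases, the stream of a site determines both $\ell_s$ and $\lambda_s$.

A sequence of at most $2n$ bits has at most $2\sqrt n$ distinct run extents. Thus only $O(\sqrt n)$ streams are nonempty, and their names and lengths have entropy $O(\sqrt n\log n)$. Given these, code the counts as if they were independent Poisson variables with means $\ell_s\lambda_s$. Entropy is at most cross-entropy, and $\ell^v/v!\ge\binom\ell v$, so

$$\begin{aligned}H(\widehat{\mathbf V})&\le\mathbb E\sum_s\left[\ell_s\lambda_s-\log\frac{(\ell_s\lambda_s)^{v_s}}{v_s!}\right]+O(\eta)\\&\le\mathbb E\left[\sum_s\ell_s\lambda_s+\sum_sv_s\log\frac1{\lambda_s}\right]-\mathbb E\log M+O(\eta).\end{aligned}\tag{A.4}$$

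By (i), we may evaluate the last bracket on $\mathbf A'$. Write $\widehat{\mathbf Z}_Y=(z_1,\dots,z_T)$, where $T\le2n$ is the number of columns.

For each $b$, the sites of steps 1 and 2 with bit $b$ have total size at most $|\mathbf Y'|+1\le T+1$. Indeed, $\mathbf Y'$ is obtained by lengthening runs of $\mathbf Y$, so step 1 contributes at most the number of slots of $\mathbf Y'$ adjacent to a $b$. Step 2 contributes the number of the remaining slots. Steps 3, 4 and 5 contribute sizes 2, 1 and 1 per column. By (A.1),

$$\sum_s\ell_s\lambda_s\le\sum_{t=1}^T[1-\theta(z_t,z_t)]+6d^2T+O(1).$$

Up to $O(\eta)$, the bracket is therefore at most a sum of charges on the columns of $\mathbf A'$. Column $t$ pays $1-\theta(z_t,z_t)$, plus $\log(1/\lambda_s)$ if it is an edit counted at site $s$.

- A match $c$ outside the bad pieces pays $1-\theta(c)\le\log(1/\theta(c))$.
- An edit $c$ outside the bad pieces is not in a burst, so it pays at most $\log(1/\theta(c))+O(d)$.
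- Each of the at most $2W$ columns in bad pieces pays at most $1+2\log(1/d)$.

The columns of the first two kinds are columns of $\mathbf A$, and every term of $K$ is nonnegative. The expected number of edits in $\mathbf A$ is at most $3dn$. The expected total charge is thus at most

$$\mathbb EK+O(nd^2)+O(\log(1/d))\,\mathbb EW=\mathbb EK+O(\eta).$$

With (A.4), this proves (iv), and hence Theorems 1 and 2. ∎

## Appendix B: Proof of Theorem 3

Arguments (i) and (ii) and the bound (A.3) did not use the hypotheses (a)–(c). By (i), the step 4 stream of the original description is the indicator sequence of the substitutions in $\mathbf A'$.

Apply the patch to this sequence, exactly as it was applied to $\mathbf A'$. The result is the indicator sequence of the substitutions in $\mathbf A$. Since $d_X=d_Y=0$, this is $\mathbf X\oplus\mathbf Y$, which is iid Bernoulli($q$). Hence

$$H(\widehat{\mathbf V})\ge nh(q)-H(\mathbf P)\ge nh(q)-O\!\left(nq^2\log\frac1q\right).$$

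The pairs $(X_i,Y_i)$ are iid, so

$$H(\mathbf X|\mathbf Y)=n\,[h(p)+h(q)-h(p+(1-2p)q)].$$

Subtracting, and using

$$h(p+(1-2p)q)-h(p)=q(1-2p)\log\frac{1-p}p+O(q^2),$$

proves the theorem. ∎
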